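# A combined trust-region and line-search method with the optimal rate $k^{-3/4}$ for bound-constrained problems with Lipschitz third derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Zhou combined trust regions with backtracking for minimization subject to bounds and proved that the Coleman–Li scaled gradient tends to zero. We give a new method of this kind and prove a rate of convergence. An iteration solves one ball-constrained quadratic subproblem exactly and tests four trial points. Suppose that the initial level set is compact, the third derivative of the objective is locally Lipschitz, and exact or sufficiently accurate Hessians are used. Then the scaled gradient is $O(k^{-3/4})$, so $O(\epsilon^{-4/3})$ subproblems give accuracy $\epsilon$. The method evaluates no third derivative and needs no Lipschitz constant, convexity or strict complementarity. Under the assumptions of Tong and Zhou its rate is $O(k^{-1/2})$. In the Euclidean norm the dimension enters only through a factor $\sqrt{m+1}$, where $m$ is the number of bounded variables. No deterministic second-order method satisfies a bound of this form with an exponent above $3/4$, even on quartic polynomials.

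*Key words:* bound constraints, trust-region method, curvilinear search, global convergence, worst-case complexity.

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } l\le x\le u, \tag{1.1}$$

where $f$ is smooth and possibly nonconvex, $l<u$, and components of $l$ and $u$ may be infinite. Write $X\subset R^n$ for the feasible set, $X^0$ for its interior, $g=\nabla f$, and $m$ for the number of variables with a finite bound. The scaling matrix $D(x)$ of Coleman and Li [7] is diagonal, with

$$D(x)_{ii}=\begin{cases}(u_i-x_i)^{1/2}, & g_i(x)<0,\ u_i<\infty,\\ (x_i-l_i)^{1/2}, & g_i(x)\ge 0,\ l_i>-\infty,\\ 1,&\text{otherwise.}\end{cases}$$

The KKT points of (1.1) are the zeros of $D(x)g(x)$ in $X$.

Tong and Zhou [17] joined the ellipsoidal subproblem of [7] to the backtracking idea of Nocedal and Yuan [14], so that one subproblem is solved per iteration. For $f\in C^2(X)$, a compact level set and bounded Hessian approximations, their Theorem 4.2 gives

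$$\lim_{k\to\infty}\|D(x_k)g(x_k)\|=0. \tag{1.2}$$

It does not say how many subproblems are needed to reach a tolerance $\epsilon$.

Later methods with comparably simple subproblems have iteration bounds of order $\epsilon^{-3/2}$ under Lipschitz conditions on the Hessian. For $x\ge0$, the barrier method of O'Neill and Wright [15] attains

$$g_i(x)\ge-\epsilon,\qquad \min\{x_i,1\}\,|g_i(x)|\le\epsilon\qquad(1\le i\le n) \tag{1.3}$$

in $\tilde O(n\epsilon^{-1/2}+\epsilon^{-3/2})$ iterations. Haeser, Liu and Ye [9] and Xie and Wright [18] obtain $O(\epsilon^{-3/2})$ for related conditions, and He and Lu [10] treat cones. Condition (1.3) is weaker than $\|Dg\|_\infty\le\epsilon$. For $\|Dg\|$ itself, Pei, Lin, Louzeiro and Zhu [16] prove $O(\epsilon^{-3/2})$, assuming that the iterates stay in a compact subset of $X^0$.

Regularization methods control unscaled residuals, but they keep the constraints in the subproblem [1, 5]. In particular, Cartis, Gould and Toint [5] obtain $O(\epsilon^{-4/3})$ evaluations by computing third derivatives and approximately minimizing a nonconvex quartic model over $X$. The work spent on these models is not counted.

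We show that $O(\epsilon^{-4/3})$ ordinary trust-region subproblems suffice for the residual in (1.2). If the level set is compact, $\nabla^3f$ is locally Lipschitz and sufficiently accurate Hessians are used, our method produces strictly feasible points with

$$\|D(x_k)g(x_k)\|\le C\sqrt{m+1}\;k^{-3/4}\qquad\text{for all }k\ge1.$$

Limit points may lie on the boundary and may be degenerate. We know of no published bound of this order for (1.1) that counts ball-constrained quadratic subproblems. The method adapts to lower smoothness, and under the assumptions of [17] it gives (1.2) with the rate $k^{-1/2}$. These results concern a new iteration, and we claim no rate for the algorithm of [17] itself.

Several ingredients are borrowed. Removing bounds by squares and squared sines is classical [2, 8], and reflection at the bounds goes back to Coleman and Li [6]. Our search curve has the form used by Moré and Sorensen [11]. Carmon, Duchi, Hinder and Sidford [3] and Nesterov [13] exploit a Lipschitz third derivative without evaluating it, in first-order methods and in convex second-order methods respectively. We add two devices. A three-point identity magnifies the predicted decrease of a subproblem by a large factor. A small penalty with nonzero slope at the bounds removes the false stationary points that the change of variables creates.

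Section 2 contains the change of variables and two algebraic lemmas. Section 3 states the algorithm. Section 4 proves the rate and extends it to a semidefinite bound. Section 5 gives an example showing that the exponent $3/4$ is optimal.

Unmarked norms are Euclidean norms or the operator norms they induce. We abbreviate $D_k=D(x_k)$ and $g_k=g(x_k)$. For a symmetric trilinear form $T$, the symbols $T[s]$ and $T[s,s]$ denote the matrix and the vector obtained by fixing one or two arguments.

## 2. Preliminaries

After changing the signs of some variables, we may assume that $l_i$ is finite whenever $u_i$ is. Fix $x_0\in X^0$, and choose $a\in(0,1]$ such that each component of $x_0$ is at distance at least $a^2$ from its bounds. With $d_i=u_i-l_i$, define

$$\begin{array}{lll}
\phi_i(\xi)=\xi, & Y_i=R, &\text{if both bounds are infinite},\\
\phi_i(\xi)=l_i+\xi^2, & Y_i=[0,\infty), &\text{if only $l_i$ is finite},\\
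\phi_i(\xi)=l_i+d_i\sin^2(\xi/\sqrt{d_i}),\quad & Y_i=[0,\tfrac\pi2\sqrt{d_i}],\quad &\text{if both are finite}.
\end{array}$$

The map $\phi(y)=(\phi_i(y_i))_i$ sends $R^n$ into $X$ and is a homeomorphism from $Y=\prod_i Y_i$ onto $X$. Each $\phi_i$ is even about each endpoint of $Y_i$. In the third case the two endpoints are exchanged by $x_i\mapsto l_i+u_i-x_i$, so we always argue at the endpoint $0$. Since $d_i\ge2a^2$, every bounded variable satisfies

$$\tfrac32\le\phi_i''(\xi)\le2\quad(|\xi|\le a/2),\qquad \phi_i'(0)=0. \tag{2.1}$$

It also satisfies $\phi_i'\ge 3a/4$ at the points of $Y_i$ whose distance from the endpoints is at least $a/2$.

Let

$$b(\xi)=\frac a5\max\{1-\xi/a,\,0\}^5.$$

This function is $C^4$, nonnegative and nonincreasing. In the three cases above put $\beta_i(\xi)=0$, $\beta_i(\xi)=b(\xi)$ and $\beta_i(\xi)=b(\xi)+b(\frac\pi2\sqrt{d_i}-\xi)$, respectively. The last two summands have disjoint supports. For $\gamma>0$ our merit function is

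$$G(y)=f(\phi(y))+\gamma\sum_{i=1}^n\beta_i(y_i),\qquad y\in R^n. \tag{2.2}$$

The point $c_0\in Y$ with $\phi(c_0)=x_0$ has all its components at distance at least $a$ from the endpoints, so $G(c_0)=f(x_0)$.

For $z$ within distance $a/2$ of $Y$, let $\mathcal R(z)\in Y$ be obtained by reflecting each $z_i\notin Y_i$ in the nearest endpoint of $Y_i$. Then

$$\phi(\mathcal R(z))=\phi(z),\qquad G(\mathcal R(z))\le G(z). \tag{2.3}$$

The penalty makes a small gradient of $G$ meaningful for (1.1).

**Proposition 2.1** *Let $y\in Y$, $\|\nabla G(y)\|\le\gamma/20$ and $x=\phi(y)$. Put $\kappa=\max\{1,4\|D(x)\|/(3a)\}$. Then $x\in X^0$ and*

$$\|D(x)g(x)\|_\infty\le2\kappa\gamma,\qquad \|D(x)g(x)\|\le2\kappa\sqrt{m+1}\,\gamma .$$

*Proof.* We have $\phi_i'(y_i)g_i(x)=\partial_iG(y)-\gamma\beta_i'(y_i)$. Here $|\beta_i'(y_i)|\le1$, and at most $m$ of these derivatives are nonzero. Both estimates therefore follow if $D(x)_{ii}\le\kappa\phi_i'(y_i)$ for all $i$.

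This inequality is clear for a free variable. It is also clear if $y_i$ is at distance at least $a/2$ from the endpoints, and then $l_i<x_i<u_i$. If $0\le y_i\le a/2$, then $-b'(y_i)\ge1/16$, and hence

$$\phi_i'(y_i)g_i(x)\ge\gamma/16-\gamma/20>0 .$$

Thus $y_i>0$ and $g_i(x)>0$. It follows that $l_i<x_i<u_i$ and $D(x)_{ii}=(x_i-l_i)^{1/2}\le y_i\le\phi_i'(y_i)$. □

Given a symmetric approximation $H$ of $\nabla^2f(\phi(y))$, we approximate $\nabla^2G(y)$ by

$$B=JHJ+\operatorname{diag}\big(\phi_i''(y_i)\,g_i(\phi(y))+\gamma\beta_i''(y_i)\big),\qquad J=\operatorname{diag}(\phi_i'(y_i)). \tag{2.4}$$

The subproblems have the standard form

$$\text{minimize }\ \psi(w)=r^Tw+\tfrac12w^TBw\quad\text{subject to }\|w\|\le\Delta . \tag{2.5}$$

**Lemma 2.1** *Let $w$ be a global solution of (2.5) and $P=-\psi(w)$. Then*

$$-2P\le r^Tw\le0,\qquad w^TBw\le2P,\qquad B\succeq-\frac{2P}{\Delta^2}I,$$

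$$\|r+Bw\|\le\frac{2P}\Delta,\qquad \|r\|\le\frac P\Delta+\frac{\|B\|\Delta}2 .$$

*Proof.* There is $\lambda\ge0$ such that $(B+\lambda I)w=-r$, $B+\lambda I\succeq0$ and $\lambda(\Delta-\|w\|)=0$; see [12]. Hence

$$2P=w^T(B+\lambda I)w+\lambda\Delta^2 .$$

Both terms are nonnegative, and the first equals $-r^Tw$. This gives the first four assertions. For the last, compare $\psi(w)$ with $\psi(-\Delta r/\|r\|)$ when $r\ne0$. □

The next identity determines our trial points.

**Lemma 2.2** *Let $Q(z)=Q(0)+v^Tz+\frac12z^TBz+\frac16T[z,z,z]$. For all vectors $s,w$ and all $t>0$,*

$$\begin{aligned}&\tfrac14Q(tw+\sqrt{2t}\,s)+\tfrac14Q(tw-\sqrt{2t}\,s)+\tfrac12Q(-tw)\\&\qquad=Q(0)+t^2\big(\tfrac12T[s,s,w]+\tfrac12w^TBw\big)+\tfrac t2\,s^TBs .\end{aligned} \tag{2.6}$$

*Proof.* Terms that are odd in $s$ cancel between the first two points. The terms $v^Tw$ and $T[w,w,w]$ cancel against the third point. The remaining quadratic terms are $\frac12t^2w^TBw+\frac t2s^TBs$. The remaining cubic term is $\frac12\cdot\frac16\cdot3\cdot t\cdot2t\,T[s,s,w]$. □

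After a step $s$, the gradient differs from the value predicted by the quadratic model by approximately $\frac12T[s,s]$. If this difference is used as $r$ in (2.5), then the bracket in (2.6) is approximately $\psi(w)$. The predicted decrease is thus multiplied by $t^2$, at a cost that is only linear in $t$.

## 3. The combined algorithm

The iterations are grouped into *cycles*. A cycle starts from a centre $c\in Y$ and keeps $c$, $\gamma$ and a base radius $\delta$ fixed. Within a cycle, $j$ counts the steps taken, $y$ is the working point, $s$ is the previous step, and $p$ is the gradient predicted at $y$ by the previous model.

To *restart* means to end the iteration and begin a new cycle at Step 1 with $j=0$, $y=c$ and $p=s=0$. The counter $k$ increases by one after every iteration, and $x_{k+1}=x_k$ unless Step 4 says otherwise.

**Algorithm 3.1**

**Step 0.** Given $x_0\in X^0$, set $c=y=c_0$, $p=s=0$, $\gamma=1$, $\delta=a/100$ and $j=k=0$.

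**Step 1.** (Subproblem) Put

$$\mu=\frac{\gamma\delta}{200},\qquad\mu_j=4^{-j}\mu,\qquad\Delta=3^{-j}\delta,\qquad t=20\cdot3^j .$$

Choose a symmetric matrix $H_k$ and form $B$ from (2.4). Solve (2.5) with $r=\nabla G(y)-p$ to obtain $w$ and $P=-\psi(w)$.

**Step 2.** (Search) Let $z$ minimize $G$ among the four points

$$y+w,\qquad y-tw,\qquad y+tw\pm\sqrt{2t}\,s .$$

If

$$G(z)\le G(c)-2^{j-1}\mu, \tag{3.1}$$

set $c=\mathcal R(z)$ and restart.

**Step 3.** If $P>\mu_j$ or $G(y)>G(c)+14\mu$, halve $\delta$ and restart.

**Step 4.** If $\|\nabla G(y)\|\le\gamma/20$ and $y\in Y$, set $x_{k+1}=\phi(y)$, halve $\gamma$ and restart. If $\|\nabla G(y)\|\le\gamma/20$ and $y\notin Y$, halve $\delta$ and restart.

**Step 5.** Set $p=\nabla G(y)+Bw$, and then $s=w$, $y=y+w$, $j=j+1$. Begin the next iteration at Step 1.

**Remarks**

1. An iteration uses one gradient, one matrix $H_k$, one subproblem and four new values of $f$. All evaluations take place in $X$.
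2. Descent is enforced on the centres. The point $x_k$ is the latest one accepted in Step 4, or $x_0$ if there is none, and $f(x_k)$ need not be monotone. By Proposition 2.1, $x_k\in X^0$.
3. The numerical constants are chosen to keep the proofs short. We make no claim about practical performance.

## 4. Global convergence for Algorithm 3.1

Let $q\in[2,4]$ be an order of smoothness, which the algorithm does not know. We assume the following throughout this section.

**AS.1** $f\in C^2(X)$. If $2<q\le3$, then $\nabla^2f$ is Hölder continuous with exponent $q-2$ on bounded sets. If $3<q\le4$, then $f\in C^3(X)$ and $\nabla^3f$ is Hölder continuous with exponent $q-3$ on bounded sets.

**AS.2** The set $\mathcal L=\{x\in X\mid f(x)\le f(x_0)\}$ is compact.

**AS.3** There is $M_H\ge0$ such that $\|H_k-\nabla^2f(\phi(y))\|\le M_H\Delta^{q-2}$ at every iteration.

Exact Hessians satisfy AS.3. For $q=2$ the assumptions amount to those of [17], since the points $\phi(y)$ will be seen to stay in a compact set.

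Let $W\ge1$ bound all finite distances $x_i-l_i$ and $u_i-x_i$ on $\mathcal L$, and put

$$\Omega=\{x\in X\mid \operatorname{dist}(x,\mathcal L)\le2\sqrt W\}.$$

Let $M_f$ be a bound on $\Omega$ for $\|\nabla f\|$, for $\|\nabla^2f\|$, for $\|\nabla^3f\|$ if $q>3$, and for the Hölder constant in AS.1 if $q>2$. Put $F_0=f(x_0)-\min_Xf$. Up to and including Theorem 4.2, a *constant* depends only on $q,a,W,M_f,M_H$ and $F_0$. It does not otherwise depend on $n$ or $m$.

By (2.3) and (3.1), a change of centre decreases $G(c)$. Halving $\gamma$ does not increase it. Therefore

$$\min_Xf\le f(\phi(c))\le G(c)\le f(x_0), \tag{4.1}$$

so $\phi(c)\in\mathcal L$. During a cycle $\|y-c\|\le\frac32\delta$ and $\|s\|\le3\Delta$. Since $3\sqrt{2t}\le t$, the trial points are within $2t\Delta=40\delta$ of $y$. All points of the cycle thus lie in the ball $U$ of radius $a/2$ about $c$. In particular, $\mathcal R(z)$ is defined. On $U$ we have $|\phi_i'|\le3\sqrt W$, and so $\phi(U)\subset\Omega$.

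At a given iteration, let $T=\nabla^3G(y)$ if $q>3$ and $T=0$ otherwise. Define

$$Q(z)=G(y)+\nabla G(y)^Tz+\tfrac12z^TBz+\tfrac16T[z,z,z].$$

This polynomial is used only in the analysis. The first lemma measures its accuracy.

**Lemma 4.1** *There is a constant $L\ge1$ such that, at every iteration, $\|H_k\|\le L$, $\|B\|\le L$ and*

$$|G(y+z)-Q(z)|\le Lh^q\qquad(\|z\|\le h,\ \ \Delta\le h\le40\delta), \tag{4.2}$$

$$\|r-\tfrac12T[s,s]\|\le L(3\Delta)^{q-1}\qquad(j\ge1). \tag{4.3}$$

*If Step 5 is executed, the next model matrix $B^+$ satisfies*

$$\|B^+-B-T[w]\|\le L\Delta^{q-2}. \tag{4.4}$$

*Proof.* On $U$, the derivatives of $\phi_i$ and $\beta_i$ of orders one to four are bounded in terms of $a$ and $W$. The derivatives of $\phi$, and those of $\sum_i\beta_i(y_i)$ of order at least two, are diagonal multilinear maps. The norm of each is its largest entry in absolute value.

Recall that $\gamma\le1$ and that $U$ is convex with diameter at most one. The chain rule, AS.1 and AS.3 then give a constant $L_0\ge1$ that bounds $\|H_k\|$ and $\|B\|$ and satisfies

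$$\|\nabla^2G(y+z)-\nabla^2G(y)-T[z]\|\le L_0\|z\|^{q-2}\quad(y+z\in U),$$

$$\|B-\nabla^2G(y)\|\le L_0\Delta^{q-2}.$$

Take $L=3L_0$. Integrating the first inequality twice and using the second gives (4.2). The triangle inequality gives (4.4).

For (4.3), let $B^-$ be the previous model matrix, so that $r=\nabla G(y)-\nabla G(y-s)-B^-s$. The previous radius was $3\Delta$. Hence

$$\nabla G(y-s)=\nabla G(y)-\nabla^2G(y)s+\tfrac12T[s,s]+e,\qquad B^-=\nabla^2G(y)-T[s]+E,$$

with $\|e\|\le L_0(3\Delta)^{q-1}$ and $\|E\|\le2L_0(3\Delta)^{q-2}$. Substitution yields $r=\frac12T[s,s]-e-Es$. □

The next lemma shows that every cycle ends, whatever the value of $\delta$.

**Lemma 4.2** *At every iteration $\|p\|\le8\mu/\delta=\gamma/25$. A cycle has at most $2+\log_3(L/\gamma)$ iterations.*

*Proof.* Step 5 is reached only if $P\le\mu_j$. It changes $p$ by $r+Bw$, whose norm is at most $2(3/4)^j\mu/\delta$ by Lemma 2.1. Summing over $j$ proves the first claim. If Step 5 is reached, then also

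$$\frac\gamma{20}<\|\nabla G(y)\|\le\|p\|+\|r\|\le\frac\gamma{25}+\frac\gamma{200}+\frac{L\Delta}2 .$$

Thus $3^j<100L\delta/\gamma\le L/\gamma$, which proves the second claim. □

Call a cycle *accurate* if

$$L(40\delta)^q\le\mu. \tag{4.5}$$

As $q\ge2$, every iteration of such a cycle satisfies

$$L(3\Delta)^q\le(3^{1-j}/40)^2\mu\le\mu_j/100. \tag{4.6}$$

The following two lemmas show that an accurate cycle never halves $\delta$.

**Lemma 4.3** *If an iteration of an accurate cycle reaches Step 3, then $P\le\mu_j$ and $G(y)\le G(c)+14\mu$.*

*Proof.* We show by induction on $j$ that

$$G(y)-G(c)\le\sum_{i=0}^{j-1}(8\cdot3^{-i}+4^{-i})\mu,\qquad s^TBs\le11\mu_j, \tag{4.7}$$

and obtain $P\le\mu_j$ along the way. The first bound in (4.7) is less than $14\mu$. Both inequalities are trivial for $j=0$. Assume that they hold at index $j$ and that all four trial points violate (3.1). Put $\bar P=\max\{P,\mu_j\}$.

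Consider first the point $y-tw$. We have $\nabla G(y)=p+r$, and $t|p^Tw|\le160\mu$ by Lemma 4.2. Lemma 2.1, (4.2) with $h=40\delta$, and (4.5) give

$$-2^{j-1}\mu<G(y-tw)-G(c)\le175\mu+(2t+t^2)P-\frac{t^3}6T[w,w,w].$$

Since $t\ge20$ and $t^3\mu_j\ge8000\cdot2^j\mu$, it follows that

$$T[w,w,w]\le6\,(0.022\,\mu_j+0.055\,P)\le\bar P/2. \tag{4.8}$$

Now (4.2) with $h=\Delta$ and (4.6) yield

$$G(y+w)\le G(y)+p^Tw-P+\bar P/10. \tag{4.9}$$

Suppose that $P>\mu_j$. There are two cases.

*Case I: $j=0$.* Here $y=c$ and $p=0$. By (4.9), $G(y+w)\le G(c)-0.9\mu$. So $y+w$ satisfies (3.1), a contradiction.

*Case II: $j\ge1$.* By (4.3) and (4.6),

$$\tfrac12T[s,s,w]+\tfrac12w^TBw\le-P+\mu_j/100<-0.99\,\mu_j .$$

Take the mean of $G$ over $y+tw\pm\sqrt{2t}\,s$ and $y-tw$ with the weights of Lemma 2.2. By that lemma, (4.2), (4.5) and (4.7), the mean is at most

$$G(c)+15\mu-0.99\,t^2\mu_j+5.5\,t\mu_j\le G(c)+15\mu-0.7\,t^2\mu_j .$$

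Since $t^2\mu_j=400(9/4)^j\mu$, one of these three points satisfies (3.1). This is again a contradiction.

Hence $P\le\mu_j=\bar P$. If the cycle continues, then (4.9) and $p^Tw\le8\cdot3^{-j}\mu$ give the first inequality of (4.7) at index $j+1$. Lemma 2.1, (4.4), (4.6) and (4.8) give

$$w^TB^+w\le2\mu_j+\mu_j/2+\mu_j/100\le11\mu_{j+1},$$

which is the second. □

Outside $Y$, a small gradient of $G$ can occur where $g_i$ has the wrong sign. We now show that an accurate cycle cannot stop at such a point.

**Lemma 4.4** *If an iteration of an accurate cycle reaches Step 4 with $y\notin Y$, then $\|\nabla G(y)\|>\gamma/2$.*

*Proof.* Let $\tau=\max_i\operatorname{dist}(y_i,Y_i)$. We claim that, at Step 4,

$$0<\tau\le6\Delta\quad\Longrightarrow\quad\|\nabla G(y)\|>\gamma/2\ \text{ and }\ \tau<\Delta. \tag{4.10}$$

This implies the lemma. Indeed, $\tau=0$ when $j=0$. If $\tau<\Delta$ at Step 4, then at the next working point of the cycle $\tau\le2\Delta$, which is six times the next radius. By induction, $\tau\le6\Delta$ throughout the cycle.

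To prove (4.10), take an index $i$ attaining $\tau$. By symmetry assume $y_i=-\tau$. Note that $\Delta\le a/100$ and $\tau\le0.06a$. Write $B_{ii}=\zeta+\eta$, where

$$\zeta=\phi_i''(-\tau)\,g_i(\phi(y)),\qquad \eta=\phi_i'(-\tau)^2(H_k)_{ii}+\gamma b''(-\tau).$$

Since $q\le4$ and $\delta\le1$, (4.5) gives $L\Delta^3\le L\delta^{q-1}\le\gamma/320000$. Consequently

$$\eta\le144L\Delta^2+4(1.06)^3\gamma/a\le0.05\,\gamma/\Delta .$$

At Step 4 we have $P\le\mu_j\le\gamma\Delta/200$, so $B_{ii}\ge-0.01\,\gamma/\Delta$ by Lemma 2.1. Therefore

$$\zeta\ge-0.06\,\gamma/\Delta .$$

Put $\theta=-\phi_i'(-\tau)/\phi_i''(-\tau)$. By (2.1), $\frac34\tau\le\theta\le\frac43\tau\le8\Delta$. As $b'(-\tau)\le-1$,

$$\partial_iG(y)=-\theta\zeta+\gamma b'(-\tau)\le0.48\,\gamma-\gamma<-\gamma/2 .$$

Finally, suppose that $\tau\ge\Delta$. Then $0\le\theta-\Delta/2\le8\Delta$. With $e_i$ the $i$th unit vector, Lemma 4.2 gives

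$$\begin{aligned}\psi(\Delta e_i)&=-\Delta(\theta-\Delta/2)\zeta+\Delta\big(\gamma b'(-\tau)-p_i\big)+\tfrac12\Delta^2\eta\\&\le(0.48-1+0.04+0.025)\,\gamma\Delta<-\mu_j .\end{aligned}$$

This contradicts $P\le\mu_j$, and (4.10) is proved. □

We can now count the iterations. Let $\gamma_k$ and $\delta_k$ be the values of $\gamma$ and $\delta$ at the start of iteration $k$.

**Theorem 4.1** *Under AS.1–AS.3 there is a constant $C_1$ such that*

$$k\le C_1\gamma_k^{-q/(q-1)}\qquad\text{for all }k. \tag{4.11}$$

*Proof.* By Lemmas 4.3 and 4.4, $\delta$ is halved only when (4.5) fails, that is, when $\delta^{q-1}>\gamma/(200\cdot40^qL)$. Since $\gamma$ is nonincreasing and at most one,

$$\delta_k\ge\kappa_1\gamma_k^{1/(q-1)},\qquad\kappa_1=\min\Big\{\frac a{100},\ \frac12(200\cdot40^qL)^{-1/(q-1)}\Big\}. \tag{4.12}$$

Hence $\mu\ge\bar\mu:=\kappa_1\gamma_k^{q/(q-1)}/200$ in iterations $0,\dots,k-1$.

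A cycle that ends in Step 2 at index $j$ has $j+1$ iterations. It lowers $G(c)$ by at least $2^{j-1}\mu\ge(j+1)\bar\mu/2$. By (4.1) and the monotonicity of $G(c)$, the cycles of this kind completed before iteration $k$ contain at most $2F_0/\bar\mu$ iterations in total.

Every other completed cycle halves $\delta$ or $\gamma$, and at most one cycle is unfinished. Lemma 4.2 therefore gives

$$k\le\frac{400F_0}{\kappa_1}\gamma_k^{-q/(q-1)}+\Big(1+\log_2\frac{\delta_0}{\delta_k}+\log_2\frac1{\gamma_k}\Big)\Big(2+\log_3\frac L{\gamma_k}\Big).$$

By (4.12), the last product is at most a constant times $(1+\log(1/\gamma_k))^2$. This proves (4.11). □

The main result follows.

**Theorem 4.2** *Let $\{x_k\}$ be generated by Algorithm 3.1, and let AS.1–AS.3 hold for some $q\in[2,4]$. Then $x_k\in X^0$, and there is a constant $C$ such that, for every $k\ge1$,*

$$\|D_kg_k\|_\infty\le C\,k^{-(q-1)/q},\qquad\|D_kg_k\|\le C\sqrt{m+1}\;k^{-(q-1)/q}. \tag{4.13}$$

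*The sequence is bounded, and all its limit points are KKT points in $\mathcal L$. In particular, for $q=4$ the inequality $\|D_kg_k\|\le\epsilon$ holds permanently after $O((m+1)^{2/3}\epsilon^{-4/3})$ subproblems and evaluations.*

*Proof.* If $\gamma_k=1$, then $x_k=x_0$, $k\le C_1$ and $\|D_kg_k\|\le\sqrt WM_f$. So (4.13) holds with a suitable constant.

Otherwise $x_k=\phi(y)$ was accepted in Step 4 with $\gamma=2\gamma_k$. Since $y$ is within $a/2$ of a centre, $\|D_k\|\le\frac32\sqrt W$. Proposition 2.1 gives

$$\|D_kg_k\|_\infty\le\frac{8\sqrt W}a\gamma_k,\qquad\|D_kg_k\|\le\frac{8\sqrt W}a\sqrt{m+1}\,\gamma_k .$$

By Theorem 4.1, $\gamma_k\le(C_1/k)^{(q-1)/q}$, and (4.13) follows.

All $x_k$ lie in the compact set $\Omega$. Step 3 and (4.1) give $f(x_k)\le f(x_0)+\gamma_k$, so every limit point $x^*$ lies in $\mathcal L$. If $g_i(x^*)>0$, then $(D_k)_{ii}\to0$ along the corresponding subsequence, which forces $x_i^*=l_i$. Likewise $g_i(x^*)<0$ forces $x_i^*=u_i$. □

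Under strict complementarity the rate passes to the usual projected gradient. Let $\Pi_X$ denote the projection onto $X$.

**Corollary 4.1** *Suppose in addition that, at every KKT point in $\mathcal L$, $g_i\neq0$ for each variable at a bound. Then*

$$\|x_k-\Pi_X(x_k-g_k)\|=O(k^{-(q-1)/q}),$$

*where the implied factor depends on the problem.*

*Proof.* Put $v_i=(D_k)_{ii}^2$. There is $\sigma\in(0,1)$ such that $\max\{v_i,|(g_k)_i|\}\ge\sigma$ for all $i$ and all large $k$. Otherwise some limit point would violate the hypothesis.

Consider the $i$th component of $x_k-\Pi_X(x_k-g_k)$. If $v_i\ge\sigma$, its modulus is at most $|(g_k)_i|$. If $v_i<\sigma$, its modulus is at most $v_i$, and $|(g_k)_i|\ge\sigma$. In both cases it is at most $\sigma^{-1/2}\sqrt{v_i}\,|(g_k)_i|$. Now apply (4.13). □

The argument also applies to a bound in the semidefinite order. Let $X=Y$ be the cone of positive semidefinite matrices in the space of symmetric $n\times n$ matrices, with the Frobenius norm. For $x_0\succ0$, run Algorithm 3.1 with

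$$a=\min\{1,\lambda_{\min}(x_0)^{1/2}\},\qquad\phi(y)=y^2,\qquad\mathcal R(z)=(z^2)^{1/2},$$

$$G(y)=f(y^2)+\gamma\operatorname{tr}b(y),\qquad B=\nabla^2G(y).$$

**Theorem 4.3** *In this setting, suppose that AS.1 and AS.2 hold. Then $x_k\succ0$, and there is $C'$, possibly depending on $n$, such that for all $k\ge1$*

$$g_k\succeq-C'k^{-(q-1)/q}I,\qquad\|x_k^{1/2}g_k\|_F\le C'k^{-(q-1)/q}.$$

*Proof.* Relations (2.3) and (4.1) remain valid, so all points used lie in a bounded set. We check the three places where coordinates were used.

*Lemma 4.1.* Multiply $b$ by a smooth cutoff equal to one near all the relevant spectra. The product has a fifth derivative of bounded variation, so its Fourier transform is $O(|\omega|^{-6})$. The derivative of order $\ell$ of $y\mapsto\operatorname{tr}e^{\mathrm i\omega y}$ is $O(|\omega|^\ell)$. By Fourier inversion, $\operatorname{tr}b(y)$ is $C^4$, with gradient $b'(y)$. The lemma follows as before, with $H_k=\nabla^2f(y^2)$.

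*Lemma 4.4.* Use $\tau=\max\{0,-\lambda_{\min}(y)\}$, which is $1$-Lipschitz. If $\tau>0$, replace $e_i$ by $e=vv^T$, where $yv=-\tau v$ and $\|v\|=1$. Then

$$G(y+\xi e)=f\big(y^2+((\xi-\tau)^2-\tau^2)e\big)+\gamma b(\xi-\tau)+\text{const}.$$

The first two derivatives at $\xi=0$ have exactly the form used in that proof for $\phi_i(\xi)=\xi^2$. The proof therefore applies unchanged.

*Proposition 2.1.* Let $y\succeq0$ and $\|\nabla G(y)\|_F\le\gamma/20$. With $g=g(y^2)$ we have $\nabla G(y)=yg+gy+\gamma b'(y)$. For $\tilde g=g+\frac\gamma{16a}I$,

$$y\tilde g+\tilde gy=\nabla G(y)+\gamma\Big(-b'(y)+\frac y{8a}\Big)\succeq\Big(\frac\gamma{16}-\frac\gamma{20}\Big)I\succ0 .$$

Testing with eigenvectors of $y$ and of $\tilde g$ shows that $y\succ0$ and $\tilde g\succ0$. In an eigenbasis of $y$ one sees that

$$\|yg\|_F\le\|yg+gy\|_F\le(\sqrt n+1)\gamma .$$

Lemmas 4.2 and 4.3 and Theorem 4.1 need no change. The conclusion follows from $\gamma_k=O(k^{-(q-1)/q})$, as in Theorem 4.2. □

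## 5. A worst-case example

We show that the exponent $3/4$ in the Euclidean estimate of (4.13) is optimal, and that further smoothness does not help a method that uses only two derivatives. The proof follows the chain construction and adversarial choice of coordinates of Carmon, Duchi, Hinder and Sidford [4]. They obtain the same order for general functions with Lipschitz third derivative. Our example is a polynomial of degree four.

A *deterministic second-order method* chooses each query point from the values of $f$, $\nabla f$ and $\nabla^2f$ at the earlier ones. Its output is counted as a query.

**Theorem 5.1** *Let $N\ge1$, $X=R^{2N}$ and $x_0=0$. For every deterministic second-order method there is a quartic polynomial $f$ such that*

$$\|D(x)g(x)\|=\|g(x)\|\ge\tfrac14(109N)^{-3/4}$$

*at each of the first $N$ query points. This $f$ satisfies AS.1 with $q=4$ and AS.2, with $F_0\le1$, $a=W=1$, and $M_f$ bounded independently of $N$.*

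*Proof.* With the conventions $z_0=1$ and $z_{N+1}=0$, let

$$h(z)=\sum_{i=1}^N\Big(\frac{z_i^4}4-z_i^3-z_{i-1}^2z_i\Big),\qquad f(x)=\sigma^4h(V^Tx/\sigma)+\frac{\sigma^2}8\|x\|^2 .$$

Here $\sigma=(109N)^{-1/4}$, and $V$ has orthonormal columns $v_1,\dots,v_N$, to be chosen below. Young's inequality gives

$$h(z)\ge\sum_{i=1}^N\Big(\frac{z_i^4}4-2|z_i|^3\Big)-\frac23\ge\max\Big\{-109N,\ \frac18\sum_{i=1}^Nz_i^4-865N\Big\}.$$

Thus $f(0)=0$, $f\ge-1$ and $f$ is coercive.

On $\mathcal L$ the vector $\xi=V^Tx$ satisfies $\sum\xi_i^4\le64$, and $\sigma^2\|x\|^2\le8$. Hence $\|\xi\|_4$ and $\sigma^2\|x\|$ are bounded on $\Omega$ independently of $N$. With $\xi_0=\sigma$ and $\xi_{N+1}=0$, the first term of $f$ equals

$$\sum_{i=1}^N\big(\xi_i^4/4-\sigma\xi_i^3-\sigma\xi_{i-1}^2\xi_i\big).$$

On $\Omega$, its $i$th partial derivative is $O(\xi_{i-1}^2+\xi_i^2+\xi_{i+1}^2)$, and its higher derivatives are banded with uniformly bounded entries. This bounds $M_f$.

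Suppose that $z=V^Tx/\sigma$ has $z_N=0$. Let $i\le N$ be the largest index with $|z_{i-1}|\ge1$. Then $|z_i|<1$ and $|z_{i+1}|<1$, so

$$\partial_ih(z)=z_i^3-3z_i^2-z_{i-1}^2-2z_iz_{i+1}\le-2z_i^2+2|z_i|-1\le-\tfrac12 .$$

Consequently

$$v_i^Tg(x)=\sigma^3\big(\partial_ih(z)+z_i/4\big)\le-\sigma^3/4. \tag{5.1}$$

It remains to choose $V$. When the method produces its $k$th query $x^{(k)}$, $k\le N$, take a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to $x^{(1)},\dots,x^{(k)}$. This is possible in $R^{2N}$. Answer the query using only the first $k$ summands of $h$.

For the final matrix $V$ we have $z_k=\dots=z_N=0$ at $x^{(k)}$. Every monomial of the omitted summands has degree at least three in these variables, so it vanishes there together with its first two derivatives. The answers are therefore those of $f$. All $N$ queries have $z_N=0$, and (5.1) completes the proof. □

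The same lower bound holds for any $m$ after adding $m$ variables in $[-1,1]$ on which $f$ does not depend. Algorithm 3.1 with exact Hessians makes at most five queries per iteration. Hence, for fixed $m$ and uniformly in $n$, its complexity $O(\epsilon^{-4/3})$ is of optimal order among deterministic second-order methods.
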